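# Feasible Solutions of Constrained Learning Problems from a Single Random Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as fairness and safety are commonly imposed on neural networks by dual ascent. Since the model class is not convex, the iterates of this method may never settle on a feasible model. The usual remedy is to sample a stored iterate for every prediction. We ask whether the randomness can instead be spent once, before training, and show that it can for norm-bounded networks of width $K$. After a small Gaussian linear term is added to the objective, with high probability the non-convex problem has zero duality gap and the last iterate of constant-step dual ascent converges to an exactly feasible network. With $m$ constraints, the excess risk is $O(\sqrt{\log 2m}/K)$, even when $m$ far exceeds $K$. For $m\le K/2$ and polynomial approximation rates $\nu$, it is $O(\nu^2)$ up to logarithms. The known guarantee for the unperturbed method is $O(\sqrt\nu)$ in both risk and violation. Our rates are worst-case optimal up to logarithms, and without the perturbation every feasible Lagrangian minimizer can have excess risk $\Omega(\nu)$.

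## 1 Introduction

A model trained under a fairness or safety requirement is expected to meet that requirement when it is deployed. The standard way to pursue this goal is to write the requirement as a constraint and to alternate between minimizing a weighted sum of risks and adjusting the weights. For rich parametrizations, this dual method approximates the optimal value of the constrained problem despite non-convexity (Chamon et al., 2023).

Recovering a feasible model is harder. The classical guarantees apply to a distribution over iterates (Agarwal et al., 2018), whose support can be reduced to $m+1$ models for $m$ constraints (Cotter et al., 2019). For convex losses these models can be averaged, but doing so multiplies the width by $m+1$. Elenter, Chamon and Ribeiro (2024) showed that a single model is *nearly* enough. If the model class approximates a convex class to within $\nu$, then every Lagrangian minimizer at an optimal multiplier has suboptimality and violation $O(\sqrt{m\nu})$.

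Later work extends this square-root bound to pointwise constraints (Boero et al., 2026) and identifies the residual infeasibility of dual methods over universal kernel spaces (Rahimi et al., 2026). Augmented Lagrangians close the duality gap altogether (Boero et al., 2025), but their subproblems minimize a nonlinear function of the risks. None of these results makes a minimizer of the ordinary Lagrangian exactly feasible at finite width.

This work asks whether one can *randomize the training problem once, in place of randomizing the predictor at every use*, and what this costs. We show that a small random linear tilt moves the solution of the convex, infinite-width problem onto a low-dimensional face of the hypothesis class. That solution is then itself a network of width $K$, and the non-convex problem inherits the saddle point of the convex one.

For least-squares projections, the relation between Gaussian noise and the dimension of the optimal face is known from degrees-of-freedom formulas (Meyer & Woodroofe, 2000; Zou et al., 2007) and Steiner formulas (Amelunxen et al., 2014). Gaussian projections also produce partial colorings in discrepancy theory (Rothvoss, 2017), a subject closely tied to sparse convex approximation (Reis & Rothvoss, 2022). Random linear objectives are used by Udell & Boyd (2016) to select extreme solutions of convexified problems, and by Chaudhuri et al. (2011) for privacy, with a Jacobian analysis. We build on these ideas. What is new, to our knowledge, is a tail bound on the face dimension under general smooth losses and arbitrarily many nonlinear constraints, together with the exact duality and the nearly sharp rates that follow from it.

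## 2 Constrained Learning

### 2.1 Constrained risk minimization at finite width

Let $H$ be a separable real Hilbert space, typically $L^2$ of a population or empirical distribution. Let $\mathcal A\subset H$ be a compact set of *atoms*. The models of width $K$ and their infinite-width limit are the compact sets

$$
\mathcal F_K=\Big\{\sum_{k=1}^K c_ka_k:\ a_k\in\mathcal A,\ c_k\ge0,\ \sum_k c_k=1\Big\},\qquad \mathcal F=\overline{\operatorname{conv}}\,\mathcal A .
$$

The approximation error is $\nu_K=\sup_{\phi\in\mathcal F}\operatorname{dist}(\phi,\mathcal F_K)$. Given risks $\ell_0,\dots,\ell_m$ with $m\ge1$, the parametrized problem is

$$
P_p^\star=\min_{f\in\mathcal F_K}\ \ell_0(f)\quad\text{s. to}\quad \ell_i(f)\le0,\quad i=1,\dots,m. \tag{$P_p$}
$$

Replacing $\mathcal F_K$ by $\mathcal F$ gives the unparametrized problem $(P_u)$, with solution $\phi^\star$ and value $P_u^\star\le P_p^\star$. We measure excess risk against the smaller value $P_u^\star$.

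**Example 2.1: Two-layer networks.** Take the atoms $x\mapsto c\,\mathrm{act}(\langle v,x\rangle+b)$, where $|c|\le R$, the pair $(v,b)$ ranges over a compact set, the inputs are bounded and the activation is Lipschitz. Then $\mathcal F_K$ consists of the networks with $K$ neurons whose output weights have $\ell_1$ norm at most $R$. Kernel expansions with free centers and ensembles of $K$ deep networks have the same form.

### 2.2 Dual learning with a tilted objective

Write $\ell=(\ell_1,\dots,\ell_m)$ and $L(f,\lambda)=\ell_0(f)+\lambda^T\ell(f)$. For an orthonormal basis $(e_j)$ of $H$ and independent standard Gaussians $Z_j$, let

$$W(\phi)=\sum_j Z_j\langle e_j,\phi\rangle .$$

Given a noise level $\sigma>0$ and an optional margin $\zeta\ge0$, define

$$
\tilde\ell_0=\ell_0-\sigma W,\qquad \tilde\ell_i=\ell_i+\zeta\quad(i\ge1),\qquad \tilde L(f,\lambda)=\tilde\ell_0(f)+\lambda^T\tilde\ell(f).
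$$

We denote the problems with these risks by $(\tilde P_p)$ and $(\tilde P_u)$. On a sample of size $N$, the tilt is $W(f)=N^{-1/2}\sum_jZ_jf(x_j)$. For the squared loss, it amounts to adding Gaussian noise to the labels once.

> **Algorithm 1: Tilted dual learning**
>
> 1. Draw $W$ and set $\lambda(1)=0$.
> 2. For $t=1,2,\dots$, find $f(t)\in\mathcal F_K$ that minimizes $\tilde L(\cdot,\lambda(t))$ to within $\rho_t$, and set $\lambda(t+1)=[\lambda(t)+\eta\,\tilde\ell(f(t))]_+$.

Taking $\sigma=\zeta=0$ recovers the method studied by Elenter et al. (2024).

## 3 Feasible Solutions of Constrained Learning Problems

**Assumption 3.1.** The risks are differentiable near $\mathcal F$. On $\mathcal F$, they are convex with $\beta$-Lipschitz gradients, $\ell_0$ is $\mu$-strongly convex with $0<\mu\le\beta$, and $\|\nabla\ell_i\|\le M$ for $i\ge1$.

**Assumption 3.2.** There exist $\bar\phi\in\mathcal F$ and $\gamma,\Delta>0$ such that $\ell_i(\bar\phi)\le-\gamma$ for all $i\ge1$ and $\ell_0(\bar\phi)\le P_u^\star+\Delta$.

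As in Elenter et al. (2024), convexity is required in the function and not in the parameters. Assumption 3.2 is Slater's condition. We do not need their linear independence condition on the constraint gradients.

**Assumption 3.3.** The covering numbers of the atoms satisfy $\int_0^1\sqrt{\log\mathcal N(\mathcal A,t)}\,dt<\infty$.

This holds whenever the atoms are Lipschitz functions of finitely many bounded parameters, and for every empirical problem. It ensures that $W$ is almost surely continuous and affine on $\mathcal F$ (Appendix A.1).

### 3.1 Exact duality and its price

Fix an accuracy $\epsilon\in(0,\Delta)$ and a failure probability $\delta\in(0,1)$. Set

$$
\Lambda=\frac{2\Delta}{\gamma},\qquad \kappa=\frac{\beta(1+\Lambda)}{\mu},\qquad r=\sqrt{\frac{2\epsilon}{\mu}},\qquad \mathcal B=\{\phi\in\mathcal F:\|\phi-\phi^\star\|\le r\}.
$$

Let $\omega(r)=\mathbb E\sup_{\phi\in\mathcal B}W(\phi-\phi^\star)$ be the local Gaussian width. Choose $d$ and $\sigma$ such that

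$$
\sqrt d\ \ge\ \frac{\omega(r)}{r}+\sqrt{2\log(5/\delta)},\qquad \sigma=\frac{\mu r}{8\sqrt d}. \tag{1}
$$

The number $d$ acts as the dimension of $\mathcal F$ at resolution $r$. Any upper bound on $\omega(r)$ can be used, so $\phi^\star$ need not be known.

> **Theorem 3.1.** Let Assumptions 3.1–3.3 hold, let $0\le\zeta\le\epsilon/(2\Lambda)$, and suppose that
> $$K\ \ge\ 18\kappa d+\min\Big\{m,\ 18\Lambda M\sqrt{\frac{d\log(5m/\delta)}{\mu\epsilon}}\Big\}. \tag{2}$$
> With probability at least $1-\delta$, there exist $\hat f\in\mathcal F_K$ and $\hat\lambda\succeq0$ with $\|\hat\lambda\|_1<\Lambda$ such that
> $$\ell_i(\hat f)\le-\zeta\quad(i\ge1),\qquad \ell_0(\hat f)<P_u^\star+\epsilon,\qquad \hat\lambda^T\tilde\ell(\hat f)=0, \tag{3}$$
> $$\tilde L(\phi,\hat\lambda)\ \ge\ \tilde\ell_0(\hat f)+\frac\mu2\|\phi-\hat f\|^2\quad\text{for all }\phi\in\mathcal F. \tag{4}$$
> In particular, the non-convex problem $(\tilde P_p)$ has zero duality gap. At the optimal multiplier $\hat\lambda$, its only Lagrangian minimizer is the feasible network $\hat f$.

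The second term in the minimum allows many more constraints than neurons. This regime is out of reach for methods that combine $m+1$ models. Solving (2) for $\epsilon$ gives explicit rates.

**Corollary 3.1.** Theorem 3.1 applies with each of the following values of $\epsilon$, whenever that value is less than $\Delta$. Here $s>1/2$, and $C$ depends only on $\beta,\mu,M,\gamma,\Delta,\delta$ and, where they appear, $C_0,s,q$.

(a) For any $m$ and any $w\ge\max\{1,\mathbb E\sup_{a\in\mathcal A}W(a)\}$,
$$\epsilon=C\,\frac{w^2+w\sqrt{\log 2m}}{K}.$$

(b) If $m\le K/2$ and $\log\mathcal N(\mathcal F,t)\le C_0t^{-1/s}$ for all $t>0$, then $\epsilon=CK^{-2s}$.

(c) If $m\le K/2$, $\mathcal N(\mathcal A,t)\le(C_0/t)^q$ for $t\le1$, the atoms have norm at most $C_0$, and $\nu_k\le C_0k^{-s}$ for all $k$, then $\epsilon=C(\log K/K)^{2s}$.

Part (c) is the rate $\nu^2$ announced in the abstract. For a concrete case, take ReLU networks on the unit ball of $\mathbb R^q$, $q\ge2$, with a bounded input density. Siegel & Xu (2024) show that both the entropy bound in (b) and $\nu_K=O(K^{-s})$ hold with $s=\frac12+\frac3{2q}$. For fixed $m$, the square-root bound then gives violation and suboptimality $O(K^{-1/4-3/(4q)})$. Corollary 3.1 gives zero violation and excess risk $O(K^{-1-3/q})$.

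The tilt may also come with the data. Consider squared-loss regression on $N$ fixed inputs whose labels contain independent Gaussian noise of variance $\varsigma^2$. Suppose the constraints involve only the predictions at those inputs. Up to an additive constant, the empirical objective is the noiseless objective tilted with $\sigma=\varsigma/\sqrt N$. In part (a), $\sigma$ is proportional to $\epsilon/w$. Hence, for $N$ large enough that $\epsilon<\Delta$, the *unmodified* empirical problem has zero duality gap with probability $1-\delta$ as soon as

$$K\ge C\big(w+\sqrt{\log 2m}\big)\sqrt N/\varsigma .$$

By comparison, representer theorems give a width of order $N$ (Rosset et al., 2007; see also Del Grande et al., 2026).

### 3.2 Proof sketch

Let $\hat\phi$ solve the convex problem $(\tilde P_u)$. We show that $\hat\phi$ is nearly optimal for $(P_u)$ and that it belongs to $\mathcal F_K$. Complete proofs are in the Appendix.

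#### 3.2.1 Cost of the tilt

The first step is a localization argument of the kind used for constrained least squares (Chatterjee, 2014). Let $\mathcal E$ be the event

$$
\sup_{\phi\in\mathcal B}W(\phi-\phi^\star)\le r\sqrt d\qquad\text{and}\qquad W(\phi^\star-\bar\phi)\le\sqrt d\,\|\phi^\star-\bar\phi\|.
$$

**Lemma 3.1.** The event $\mathcal E$ has probability at least $1-2\delta/5$. On $\mathcal E$, we have $\|\hat\phi-\phi^\star\|\le3r/4$, and there is $\hat\lambda\succeq0$ with $\|\hat\lambda\|_1<\Lambda$ for which (3) and (4) hold with $\hat\phi$ in place of $\hat f$.

#### 3.2.2 Dimension of the optimal face

For a point $x$ of a polytope, let $\dim(x)$ be the dimension of the face that contains $x$ in its relative interior. The volume of the tilts that select a given face is the integral of a Hessian determinant along that face. Adding curvature therefore inflates this volume exponentially in the dimension of the face. Since the total probability remains one, large faces must have been unlikely to begin with.

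**Lemma 3.2.** Let $Q$ be a polytope in a Euclidean space $E$. Let $h,\bar h$ be differentiable near $Q$, and strongly convex with Lipschitz gradients on $Q$. Let $J>0$, and suppose that on every face $F$ of dimension at least $K\ge1$,

$$\det\nabla^2(\bar h|_F)\ \ge\ J\det\nabla^2(h|_F)\quad\text{almost everywhere on }F.$$

Let $Z$ be standard Gaussian in $E$, let $x$ minimize $h-\sigma\langle Z,\cdot\rangle$ over $Q$, and set $v=(\nabla\bar h(x)-\nabla h(x))/\sigma$. Then, for every $b\in\mathbb R$,

$$\mathbb P\big[\dim(x)\ge K,\ \ \langle Z,v\rangle+\tfrac12\|v\|^2\le b\big]\ \le\ e^b/J .$$

We apply this lemma to a smoothed exact penalty on polytopes that exhaust $\mathcal F$. Adding a quadratic to the penalty gives the first term of the minimum in (2), and rescaling the penalty gives the second. By Carathéodory's theorem, a point with $\dim(x)<K$ is a network of width $K$.

## 4 Last Iterate Convergence

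Once the saddle point lies in the model class, Uzawa's classical argument (Arrow et al., 1958) applies even though that class is not convex.

> **Proposition 4.1.** Suppose the conclusion of Theorem 3.1 holds, $0<\eta\le\mu/(2mM^2)$, and $\rho=\sum_t\rho_t<\infty$. Then Algorithm 1 satisfies
> $$\sum_{t=1}^\infty\|f(t)-\hat f\|^2\ \le\ S:=\frac{2\Lambda^2+4\eta\rho}{\eta\mu}.$$
> Thus $f(t)\to\hat f$, and $\ell_0(f(t))<P_u^\star+\epsilon$ for all large $t$. If $\zeta>0$, at most $M^2S/\zeta^2$ iterates of the entire run violate any constraint of $(P_p)$.

Neither the step size nor the approximation error leaves a residual oscillation. The margin $\zeta$ serves only to turn feasibility in the limit into feasibility after finitely many steps.

## 5 Worst-Case Validation

We test the bounds on two explicit families. The first shows that the rate $\nu^2$ cannot be improved and cannot be reached by choosing multipliers alone.

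**Proposition 5.1.** For every $K\ge2$ and $0<\alpha\le1/(2\sqrt K)$, there is a least-squares problem with one linear constraint, $\beta=\mu=M=\gamma=1$, $\Delta=3$ and $\nu_K\le3\alpha$, such that:

(i) Every feasible $f\in\mathcal F_K$ has $\ell_0(f)\ge P_u^\star+\alpha^2/2$.

(ii) For every $\lambda\ge0$, every minimizer $f$ of $L(\cdot,\lambda)$ over $\mathcal F_K$ has $\ell_1(f)\ge\alpha$ or $\ell_0(f)\ge P_u^\star+\alpha$.

(iii) For $K\ge K_0(\delta)$, Theorem 3.1 applies with $\epsilon=C\alpha^2$, where $C$ is an absolute constant.

Part (ii) covers every step-size schedule, stopping rule and constraint tightening, whether deterministic or random, since these only change which $\lambda$ is queried. On this family, the tilt reduces the price of feasibility from at least $\alpha$ to the optimal order $\alpha^2$.

The second family shows that the dependence on $m$ is necessary for any method.

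**Proposition 5.2.** For all integers $1\le k\le K$, there is a problem with $m=\binom{2K}{k}$ affine constraints, $2K+1$ unit atoms, $\beta=\mu=1$, $M=\sqrt2$, $\gamma=1/2$ and $\Delta=2$, such that $P_p^\star-P_u^\star\ge\sqrt k/(2K)$.

Here one may take $w=\sqrt{2\log(2K+1)}$, and $\log m\le k\log2K$. Corollary 3.1(a) gives $\epsilon=O(\sqrt k\log(2K)/K)$, which is within a factor $O(\log 2K)$ of the lower bound.

## 6 Conclusion

We showed that one Gaussian draw before training can replace randomization over the iterates of dual ascent. With high probability, it closes the duality gap of the tilted problem at finite width and makes the last iterate converge to a feasible network. Its cost in risk is worst-case optimal up to logarithms.

The analysis assumes a near-global Lagrangian oracle, as is usual in this literature, and it does not address estimation error. It also uses the additive structure of $\mathcal F_K$. Some structure is needed: if the model class is merely a grid of spacing $\nu$, even its best feasible element can have excess risk of order $\nu$. We have not determined the optimal rate when $m$ exceeds $K$ and the class also satisfies the entropy bound of Corollary 3.1(b).

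## A Appendix

### A.1 Additional definitions and standard facts

Set $\tau=\log(5/\delta)$. From (1),

$$d\ge2\tau,\qquad \sigma r\sqrt d=\epsilon/4 .$$

We use the following facts about centered Gaussian processes with bounded, continuous paths (Adler & Taylor, 2007, Chapters 1–3).

- **Concentration.** If all variances are at most $R^2$, then $\mathbb P[\sup X>\mathbb E\sup X+R\sqrt{2z}]\le e^{-z}$ for $z>0$.
- **Sudakov–Fernique.** If $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Dudley's bound.** $\omega(r)\le C\int_0^r\sqrt{\log\mathcal N(\mathcal F,t)}\,dt$ for an absolute constant $C$.

Under Assumption 3.3, the theorems of Dudley and Itô–Nisio (ibid.) show that the series defining $W$ converges uniformly on $\mathcal A$ almost surely. Its partial sums are continuous and linear, so it also converges uniformly on $\mathcal F$. Thus $W$ is continuous on $\mathcal F$ and linear on its span.

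We also use that if $x^\star$ minimizes a $\mu$-strongly convex function $G$ over a convex set, then $G(x)\ge G(x^\star)+\frac\mu2\|x-x^\star\|^2$ on that set. In particular,

$$\tfrac\mu2\|\phi-\phi^\star\|^2\le\ell_0(\phi)-P_u^\star\quad\text{for every }\phi\text{ feasible in }(P_u). \tag{5}$$

### A.2 Proof of Lemma 3.1: Cost of the tilt

By concentration and (1), each of the two conditions defining $\mathcal E$ fails with probability at most $e^{-\tau}=\delta/5$. From now on, we work on $\mathcal E$. Define

$$G(\phi)=\tilde\ell_0(\phi)-\tilde\ell_0(\phi^\star)=\ell_0(\phi)-P_u^\star-\sigma W(\phi-\phi^\star).$$

This function is convex, $G(\phi^\star)=0$, and

$$G(\phi)\ge\ell_0(\phi)-P_u^\star-\epsilon/4\quad\text{for }\phi\in\mathcal B. \tag{6}$$

By (5), $\|\bar\phi-\phi^\star\|\le\sqrt{2\Delta/\mu}$. Hence $G(\bar\phi)\le\Delta+\frac14\sqrt{\epsilon\Delta}\le5\Delta/4$.

Let $\theta=\epsilon/(4\Delta)<1/4$, so that $\zeta\le\theta\gamma$. The point $(1-\theta)\phi^\star+\theta\bar\phi$ is feasible for $(\tilde P_u)$. Therefore

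$$G(\hat\phi)\le\theta\,G(\bar\phi)\le5\epsilon/16.$$

Suppose that $\ell_0(\hat\phi)>P_u^\star+\epsilon$. Then the segment from $\phi^\star$ to $\hat\phi$ contains a point $\chi$ with $\ell_0(\chi)=P_u^\star+\epsilon$. This point is feasible for $(P_u)$, so $\chi\in\mathcal B$ by (5), and $G(\chi)\ge3\epsilon/4$ by (6). But convexity gives $G(\chi)\le5\epsilon/16$, a contradiction.

Hence $\ell_0(\hat\phi)\le P_u^\star+\epsilon$ and $\hat\phi\in\mathcal B$. Now (6) gives $\ell_0(\hat\phi)\le P_u^\star+9\epsilon/16$, and (5) gives $\|\hat\phi-\phi^\star\|\le3r/4$.

Since $\tilde\ell_i(\bar\phi)\le-3\gamma/4$ for $i\geq1$, the convex problem $(\tilde P_u)$ satisfies Slater's condition. So there is $\hat\lambda\succeq0$ such that $\hat\lambda^T\tilde\ell(\hat\phi)=0$ and $\hat\phi$ minimizes $\tilde L(\cdot,\hat\lambda)$ over $\mathcal F$ (Luenberger, 1969, §8.3). Strong convexity yields (4). Evaluating (4) at $\bar\phi$ and using $G(\hat\phi)\ge-\epsilon/4$, we get

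$$\tfrac34\gamma\|\hat\lambda\|_1\le G(\bar\phi)-G(\hat\phi)\le\tfrac54\Delta+\tfrac14\epsilon<\tfrac32\Delta .$$

Thus $\|\hat\lambda\|_1<\Lambda$. ∎

### A.3 Proof of Lemma 3.2: Dimension of the optimal face

Let $p$ be the density of $\xi=\sigma Z$, and regard $x$ and $v$ as functions of $\xi$. For each nonempty face $F$ of $Q$, including $Q$ itself, let $C_F$ be the normal cone of $Q$ on the relative interior $\operatorname{ri}F$. This cone is full-dimensional in the orthogonal complement of the directions of $F$.

The optimality condition for $x\in\operatorname{ri}F$ is $\xi-\nabla h(x)\in C_F$, and the minimizer is unique. Therefore

$$T_F(x,z)=\nabla h(x)+z$$

is a Lipschitz bijection from $\operatorname{ri}F\times C_F$ onto $\{\xi:x(\xi)\in\operatorname{ri}F\}$. As $F$ varies, these images partition $E$. In coordinates along and orthogonal to $F$, the derivative of $T_F$ exists almost everywhere and is block triangular. Its diagonal blocks are $\nabla^2(h|_F)(x)$ and the identity.

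The same statements hold for $\bar T_F(x,z)=\nabla\bar h(x)+z$, with $\bar h$ in place of $h$. If $\xi=T_F(x,z)$, then $\bar T_F(x,z)=\xi+\sigma v$. Thus the condition $\langle Z,v\rangle+\frac12\|v\|^2\le b$ is equivalent to $p(T_F(x,z))\le e^bp(\bar T_F(x,z))$. Let $U_F$ be the set of pairs $(x,z)$ for which it holds.

The area formula states that $\int_{T(U)}p=\int_U p(T)\,|\det DT|$ for an injective Lipschitz map $T$ (Evans & Gariepy, 1992, §3.3). Applying it twice, the probability in the lemma equals

$$
\sum_{\dim F\ge K}\int_{U_F}p(T_F)\det\nabla^2(h|_F)
\ \le\ \frac{e^b}{J}\sum_F\int_{\operatorname{ri}F\times C_F}p(\bar T_F)\det\nabla^2(\bar h|_F)
=\frac{e^b}{J}\int_Ep=\frac{e^b}{J}.\qquad∎
$$

### A.4 Proof of Theorem 3.1: Exact duality

By Lemma 3.1, it suffices to prove that

$$\mathbb P[\mathcal E,\ \hat\phi\notin\mathcal F_K]\le3e^{-\tau}. \tag{7}$$

Indeed, $\hat f=\hat\phi$ then lies in $\mathcal F_K$ and satisfies (3) and (4) with probability at least $1-5e^{-\tau}=1-\delta$. These relations give $\min_{\mathcal F_K}\tilde L(\cdot,\hat\lambda)=\tilde\ell_0(\hat f)$ with $\hat f$ feasible. Weak duality then shows that the gap is zero and that $\hat\lambda$ is optimal.

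#### A.4.1 Reduction to polytopes

Define the exact penalty and its smoothing by

$$
h_\infty=\ell_0+\Lambda\max\{0,\tilde\ell_1,\dots,\tilde\ell_m\},\qquad
h_n=\ell_0+\frac\Lambda n\log\Big(1+\sum_{i=1}^me^{n\tilde\ell_i}\Big).
$$

Both are deterministic and $\mu$-strongly convex on $\mathcal F$, and $0\le h_n-h_\infty\le\Lambda\log(m+1)/n$. The gradient of $h_n$ is Lipschitz on $\mathcal F$ and has the form

$$\nabla h_n=\nabla\ell_0+\sum_{i\ge1}\pi_i\nabla\ell_i,\qquad \pi_i\ge0,\quad \sum_i\pi_i\le\Lambda, \tag{8}$$

where the weights $\pi_i$ depend on the point.

Choose increasing finite sets $\mathcal A_n$ whose union is dense in $\mathcal A$. Let $Q_n=\operatorname{conv}\mathcal A_n$, and let $x_n$ minimize $h_n-\sigma W$ over $Q_n$.

On $\mathcal E$, we have $h_\infty-\sigma W\ge\tilde L(\cdot,\hat\lambda)$, with equality at $\hat\phi$. By (4), $\hat\phi$ is the unique minimizer of the continuous function $h_\infty-\sigma W$ over the compact set $\mathcal F$. Since $h_n\to h_\infty$ uniformly and $\bigcup_nQ_n$ is dense in $\mathcal F$, every limit point of $(x_n)$ is such a minimizer. Hence $x_n\to\hat\phi$ on $\mathcal E$.

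Suppose in addition that $\hat\phi\notin\mathcal F_K$. Since $\mathcal F_K$ is closed and $\|\hat\phi-\phi^\star\|\le3r/4$, we have $x_n\in\mathcal B\setminus\mathcal F_K$ for all large $n$. The vertices of $Q_n$ are atoms, so Carathéodory's theorem forces $\dim(x_n)\ge K$. By Fatou's lemma, (7) follows once we show, for each $n$, that

$$\mathbb P[\mathcal E,\ x_n\in\mathcal B,\ \dim(x_n)\ge K]\le3e^{-\tau}. \tag{9}$$

Fix $n$ and let $E=\operatorname{span}(\mathcal A_n\cup\{\phi^\star\})$. On $E$, we have $W=\langle Z,\cdot\rangle$ with $Z$ standard Gaussian in $E$. We apply Lemma 3.2 with $Q=Q_n$ and $h=h_n$, noting that gradients in $E$ are the orthogonal projections $\Pi$ of gradients in $H$. There is one case for each term of the minimum in (2).

#### A.4.2 Few constraints

Suppose $K\ge18\kappa d+m$. Take

$$\bar h=h_n+\tfrac{\mu}{16}\|\cdot-\phi^\star\|^2.$$

At almost every point of a face $F$, the chain rule writes $\nabla^2(h_n|_F)$ as a sum of two matrices. The first is $\nabla^2(\ell_0|_F)+\sum_i\pi_i\nabla^2(\ell_i|_F)$, whose eigenvalues lie in $[\mu,\kappa\mu]$. The second is positive semidefinite of rank at most $m$. So at least $\dim F-m$ eigenvalues of the sum are at most $\kappa\mu$.

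Passing to $\bar h$ adds $\mu/8$ to every eigenvalue. Using $\log(1+y)\ge y/(1+y)$ and $\kappa\ge1$, we may therefore take

$$J=\Big(1+\frac1{8\kappa}\Big)^{K-m}\ge e^{(K-m)/(9\kappa)}\ge e^{2d}.$$

Here $v=\frac{\mu}{8\sigma}(x_n-\phi^\star)=\frac{\sqrt d}{r}(x_n-\phi^\star)$. On $\mathcal E\cap\{x_n\in\mathcal B\}$, this gives $\langle Z,v\rangle+\frac12\|v\|^2\le\frac32d$. Lemma 3.2 bounds the probability in (9) by $e^{-d/2}\le e^{-\tau}$.

#### A.4.3 Many constraints

Set

$$
Y=\kappa\mu r\sqrt d+\Lambda M\sqrt{2\log(5m/\delta)},\qquad
a=\frac Y\sigma=8\kappa d+8\Lambda M\sqrt{\frac{d\log(5m/\delta)}{\mu\epsilon}} .
$$

The remaining case of (2) is $K\ge9a/4$. Since $a\ge8d\ge16\tau$, the number $\vartheta=2\tau/a$ is at most $1/8$. Take

$$\bar h=(1+\vartheta)h_n-\vartheta\langle\nabla\ell_0(\phi^\star),\cdot\rangle .$$

Every Hessian is multiplied by $1+\vartheta$, so we may take

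$$J=(1+\vartheta)^K\ge e^{8\vartheta K/9}\ge e^{4\tau}.$$

Here $v=(\vartheta/\sigma)\,\Pi y$, where $y=\nabla h_n(x_n)-\nabla\ell_0(\phi^\star)$. To control $y$, define

$$
X_0=\sup_{\phi\in\mathcal B}\langle Z,\nabla\ell_0(\phi)-\nabla\ell_0(\phi^\star)\rangle,\qquad
X_i=\sup_{\phi\in\mathcal B}\langle Z,\nabla\ell_i(\phi)\rangle\quad(i\ge1).
$$

The gradients are $\beta$-Lipschitz, so the Sudakov–Fernique comparison with $\beta W$ gives $\mathbb EX_i\le\beta\omega(r)$ for all $i\ge0$. The variances of these processes are at most $\beta^2r^2$ for $i=0$ and $M^2$ for $i\ge1$. By concentration and a union bound, outside an event of probability $2e^{-\tau}$,

$$X_0\le\beta r\sqrt d,\qquad \max_{i\ge1}X_i\le\beta r\sqrt d+M\sqrt{2\log(5m/\delta)} .$$

When these bounds hold and $x_n\in\mathcal B$, equation (8) gives

$$\langle Z,y\rangle\le Y,\qquad \|y\|\le\beta r+\Lambda M\le Y/\sqrt{2\tau}.$$

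Consequently,

$$\langle Z,v\rangle+\tfrac12\|v\|^2\le\vartheta a+\frac{\vartheta^2a^2}{4\tau}=3\tau .$$

By Lemma 3.2, the probability in (9) is at most $2e^{-\tau}+e^{3\tau-4\tau}=3e^{-\tau}$. ∎

### A.5 Proof of Corollary 3.1: Explicit rates

Since $r\le\sqrt{2\Delta/\mu}$, the term $\sqrt{2\tau}$ in (1) can be absorbed into the constants below.

(a) We have $\omega(r)\le\mathbb E\sup_{\mathcal F}W=\mathbb E\sup_{\mathcal A}W\le w$. So $d=C'w^2/\epsilon$ satisfies (1), and (2) holds when $K\ge C(w^2+w\sqrt{\log2m})/\epsilon$.

(b) Dudley's bound gives $\omega(r)\le C'r^{1-1/(2s)}$. So $d=C''\epsilon^{-1/(2s)}$ satisfies (1). For $\epsilon=CK^{-2s}$ with $C$ large, $18\kappa d\le K/2$, and (2) follows.

(c) For $t\le1$, choose $k=O(t^{-1/s})$ with $\nu_k\le t/2$. Discretizing the $k$ atoms and their weights gives $\log\mathcal N(\mathcal F,t)\le C'\,t^{-1/s}\log(2+1/t)$. Since $\mathcal F$ is bounded, this extends to all $t>0$. By Dudley's bound, $d=C''r^{-1/s}\log(2+1/r)$ satisfies (1). For $\epsilon=C(\log K/K)^{2s}$ with $C$ large, again $18\kappa d\le K/2$. ∎

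### A.6 Proof of Proposition 4.1: Last iterate convergence

Write $D_t=\|f(t)-\hat f\|$. Because $\hat f\in\mathcal F_K$, the oracle gives

$$\tilde L(f(t),\lambda(t))\le\tilde L(\hat f,\lambda(t))+\rho_t.$$

By (3) and (4), $\tilde L(f(t),\hat\lambda)\ge\tilde L(\hat f,\hat\lambda)+\frac\mu2D_t^2$. Subtracting the two inequalities,

$$(\lambda(t)-\hat\lambda)^T\big(\ell(f(t))-\ell(\hat f)\big)\le\rho_t-\tfrac\mu2D_t^2 .$$

By (3), $\hat\lambda=[\hat\lambda+\eta\tilde\ell(\hat f)]_+$. The projection is nonexpansive and $\|\ell(f(t))-\ell(\hat f)\|_2^2\le mM^2D_t^2$. Therefore

$$
\|\lambda(t+1)-\hat\lambda\|_2^2\le\|\lambda(t)-\hat\lambda\|_2^2+2\eta\rho_t-\eta(\mu-\eta mM^2)D_t^2 .
$$

Summing over $t$, with $\mu-\eta mM^2\ge\mu/2$ and $\|\lambda(1)-\hat\lambda\|_2\le\Lambda$, gives $\sum_tD_t^2\le S$. The claim on $\ell_0$ follows from continuity and (3). Finally, $\ell_i(f(t))\le-\zeta+MD_t$, so each infeasible iterate contributes more than $\zeta^2/M^2$ to the sum. ∎

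### A.7 Proof of Proposition 5.1: Necessity of the tilt

Take orthonormal vectors $e,e',v_1^\pm,\dots,v_K^\pm$. Let $\bar v^\pm=\frac1K\sum_jv_j^\pm$ and $b=2\alpha\sqrt K$. The atoms and risks are

$$z=e'-e,\qquad a_j^\pm=\pm\alpha e+b(v_j^\pm-\bar v^\pm),$$

$$\ell_0(f)=\tfrac12\|f\|^2+\langle e'-e,f\rangle,\qquad \ell_1(f)=\langle e,f\rangle .$$

On $\mathcal F$, we have $L(f,1)=\frac12\|f\|^2+\langle e',f\rangle\ge0$. The averages of the two groups of atoms are $\pm\alpha e\in\mathcal F_K$, so $0\in\mathcal F$. Thus $\phi^\star=0$ and $P_u^\star=0$. The choice $\bar\phi=z$ gives $\gamma=1$ and $\Delta=3$.

To approximate a point of $\mathcal F$, keep its weight on $z$ and replace the rest by an average of $K-1$ independently sampled atoms (Maurey's argument). This gives $\nu_K^2\le(\alpha^2+b^2)/(K-1)\le9\alpha^2$.

Now let $f\in\mathcal F_K$ have weight $p_0$ on $z$, and weight vectors $c^\pm$ with sums $p_\pm$ on the two groups. At most $K$ weights are nonzero, so $\|c^+\|_2^2+\|c^-\|_2^2\ge(p_++p_-)^2/K$. The component of $f$ along the vectors $v_j^\pm$ therefore has squared norm

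$$b^2\sum_\pm\Big(\|c^\pm\|_2^2-\frac{p_\pm^2}{K}\Big)\ge8\alpha^2p_+p_- .$$

Also,

$$\langle e,f\rangle^2=(\alpha(p_+-p_-)-p_0)^2\ge\alpha^2(1-p_0)^2-4\alpha^2p_+p_--2\alpha p_0.$$

Since $\langle e',f\rangle=p_0$ and $\alpha\le1/2$, these bounds give

$$2L(f,1)\ge\alpha^2+4\alpha^2p_+p_-+p_0/2. \tag{10}$$

(i) If $f$ is feasible, then $\ell_0(f)\ge L(f,1)\ge\alpha^2/2$.

(ii) Note that $L(\pm\alpha e,\lambda)=\alpha^2/2\pm(\lambda-1)\alpha$. If $\lambda=1$, then (10) forces $p_0=p_+p_-=0$ at a minimizer, so $|\ell_1(f)|=\alpha$. If $\lambda\ne1$, comparing a minimizer with $\pm\alpha e$ and using (10) gives $(\lambda-1)\ell_1(f)\le-|\lambda-1|\alpha$. In both cases $|\ell_1(f)|\ge\alpha$. When $\ell_1(f)\le-\alpha$, we have $\ell_0(f)=L(f,1)-\ell_1(f)\ge\alpha$.

(iii) The coordinates $y\in\mathbb R^{2K}$ of any $\phi\in\mathcal B$ along the vectors $v_j^\pm$ satisfy $\|y\|_1\le2b$ and $\|y\|_2\le r$. For every $t>0$,

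$$\langle Z,y\rangle\le t\|y\|_1+\|y\|_2\Big(\sum_j(|Z_j|-t)_+^2\Big)^{1/2}.$$

Fix an absolute constant $t$ with $2\,\mathbb E(|Z_1|-t)_+^2\le40^{-2}$. Including the coordinates along $e$ and $e'$, we obtain $\omega(r)\le\sqrt2\,r+2bt+r\sqrt K/40$. With $r=160\,t\alpha$, this reads $\omega(r)/r\le\sqrt2+\sqrt K/20$.

Hence $d=K/200+2(\sqrt2+\sqrt{2\tau})^2$ satisfies (1). Since $\kappa=7$, both $18\kappa d+1\le K$ and $\epsilon=r^2/2<3$ hold for $K\ge K_0(\delta)$. ∎

### A.8 Proof of Proposition 5.2: Dependence on the number of constraints

Let the atoms be orthonormal vectors $e_0,e_1,\dots,e_{2K}$, and let $\psi=\frac1{2K}\sum_{j\ge1}e_j$. Define the objective, and one constraint for each $I\subset\{1,\dots,2K\}$ of size $k$, by

$$
\ell_0(f)=\tfrac12\|f-\psi\|^2+\langle e_0,f\rangle,\qquad
\ell_I(f)=\frac1{\sqrt k}\sum_{j\in I}\langle e_j,\psi-f\rangle-\langle e_0,f\rangle .
$$

Then $\phi^\star=\psi$, $P_u^\star=0$ and $M=\sqrt2$. The point $\bar\phi=e_0$ satisfies Assumption 3.2 with $\gamma=1/2$ and $\Delta=2$.

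Any $f\in\mathcal F_K$ gives zero weight to at least $K\ge k$ of the atoms $e_1,\dots,e_{2K}$. Choose $I$ among their indices. If $f$ is feasible, then $\ell_I(f)\le0$ gives

$$\ell_0(f)\ge\langle e_0,f\rangle\ge\frac{\sqrt k}{2K}.\qquad∎$$
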